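# A SHORT PROOF OF EXISTENCE AND OPTIMALITY CONDITIONS FOR OS-POD

Claude

*Autonomous unpublished manuscript*

**Abstract.** In optimality system proper orthogonal decomposition (OS-POD), a control problem is reduced to the POD subspace generated by the controlled trajectory itself. Kunisch and Volkwein proved that this problem has a solution and derived its optimality system. We give short proofs of both theorems in their nonlinear parabolic setting. Existence is obtained for a well-posed state equation with an energy inequality and positive POD eigenvalues. For the optimality system the state equation must also be a regular constraint, as in the original proof, but distinctness of the eigenvalues is weakened to one gap after the last retained eigenvalue. The normalization multipliers turn out to vanish, and a sign in the published system is corrected.

**Mathematics Subject Classification.** 49J20, 49K20, 35K90.

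*Keywords and phrases.* Optimal control, proper orthogonal decomposition, Galerkin orthogonality, spectral projection.

## 1. INTRODUCTION

We are concerned with the reduction of optimal control problems

$$
\min J(y,u)\quad\text{s.t.}\quad \dot y+\mathcal Ay+\mathcal N(y)=\mathcal Bu,\quad y(0)=y_0, \tag{P}
$$

posed in a Gelfand triple $V\subset H\subset V^*$. Proper orthogonal decomposition (POD) replaces $y$ by its Galerkin approximation $y^\ell$ in the span of the leading eigenvectors $\psi_1,\dots,\psi_\ell$ of the correlation operator of some trajectory. Kunisch and Volkwein [7] proposed to take the trajectory $y(u)$ of the very control that is being optimized:

$$
\min J(y^\ell,u)\quad\text{s.t.}\quad
\begin{cases}
\psi_1,\dots,\psi_\ell\text{ is a POD basis of }y(u),\\
y^\ell\text{ is the Galerkin state for this basis and }u.
\end{cases}
$$

Their main results are the existence of a solution [7, Thm. 2.2] and a first-order optimality system [7, Thm. 2.3]. For existence they take weak limits of the eigenvectors, improve these to strong limits in two stages, and derive uniform estimates for the reduced states. For optimality they differentiate a Lagrangian with six constraints in five groups of variables and show that the coupled linearization is surjective.

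Two observations shorten this. First, the eigenvalue equation itself bounds the POD bases in $D(\mathcal A)$, so they are relatively compact in $V$ from the outset. Second, the cost depends on the basis only through its span. Its derivative with respect to $\psi_i$ is a weighted sum of the primal and dual Galerkin residuals, and hence vanishes on that span. Eigenvalues, normalizations and individual eigenvectors therefore never have to be differentiated. One identity for the spectral projection suffices, and the state equation is the only constraint left.

We work under the hypotheses (H1)–(H4) of [7], in a slightly weaker form. The optimality system also requires the gap $\lambda_\ell>\lambda_{\ell+1}$ and regularity of the state equation as a constraint. The latter consists of the solvability hypothesis of [7] and of conventions used tacitly there, which Section 2 spells out. The reformulation by the temporal correlation operator [7, Thm. 2.4] is not treated.

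We briefly indicate related work. Basis updates during optimization were used before OS-POD in [1, 2]. Later work includes a-posteriori estimates for linear-quadratic problems [12], a convergence analysis [6], and the account in [3, Sect. 4.4]. The tools used below are known. Otto, Padovan and Rowley [10] regard the cost of a finite-dimensional reduced model as a function of subspaces and compute its gradient by an adjoint equation. In their work the subspaces are free variables and are not tied to a POD problem. The use of primal and dual residuals is that of Becker and Rannacher [4]. Spectral projections and reduced resolvents are taken from Kato [5], and the compactness argument for the states is of the Aubin–Lions–Simon type [11]. Our contribution is the way these are combined for OS-POD.

Section 2 contains the setting and the results. Section 3 checks the optimality system on an example that can be solved by hand. The theorems are proved in the Appendix.

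## 2. EXISTENCE AND FIRST-ORDER CONDITIONS FOR THE AUGMENTED PROBLEM

The state equation is

$$
\dot y+\mathcal Ay+\mathcal N(y)=\mathcal Bu\ \text{ on }(0,T),\qquad y(0)=y_0, \tag{2.1}
$$

with the following data.

- $V\subset H=H^*\subset V^*$ are separable real Hilbert spaces, and $V$ is dense and compact in $H$. The pairing of $V^*$ and $V$ is written $\langle\cdot,\cdot\rangle$.
- $\mathcal A:V\to V^*$ is bounded and symmetric, and $\langle\mathcal A\varphi,\varphi\rangle\ge\alpha\|\varphi\|_V^2$ with $\alpha>0$. The space $D(\mathcal A)=\{\varphi\in V:\mathcal A\varphi\in H\}$ carries the graph norm.
- $\mathcal N:V\to V^*$ is continuously Fréchet differentiable.
- $\mathcal B:\mathbb R^m\to H$ is linear and $y_0\in V$.

We omit the time interval from function spaces and put

$$
U=L^2(\mathbb R^m),\qquad Y=L^2(D(\mathcal A))\cap H^1(V),\qquad W=L^2(V)\cap H^1(V^*).
$$

Given $\beta>0$, $z\in L^2(H)$ and a symmetric positive definite matrix $\mathbf R$, the cost is

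$$
J(y,u)=\frac\beta2\int_0^T\|y-z\|_H^2\,dt+\frac12\int_0^Tu^T\mathbf Ru\,dt .
$$

Let $X=H$ or $X=V$, with Riesz isomorphism $\mathcal I:X^*\to X$. For $y\in L^2(V)$ define

$$
\mathcal R(y)\varphi=\int_0^T\langle y(t),\varphi\rangle_X\,y(t)\,dt,\qquad \varphi\in X .
$$

The map $y\mapsto\mathcal R(y)$ is bounded and quadratic, hence smooth, from $L^2(V)$ to $\mathcal L(X,V)$. On $X$ the operator $\mathcal R(y)$ is selfadjoint and nonnegative, with finite trace $\|y\|_{L^2(X)}^2$, so it is compact. Its eigenvalues $\lambda_1(y)\ge\lambda_2(y)\ge\dots$, continued by zeros if necessary, are continuous in $y$ by the min-max principle. A *POD basis* of $y$ is a family $\psi=(\psi_1,\dots,\psi_\ell)$ with

$$
\mathcal R(y)\psi_i=\lambda_i(y)\psi_i,\qquad\langle\psi_i,\psi_j\rangle_X=\delta_{ij},\qquad 1\le i,j\le\ell. \tag{2.2}
$$

The following conditions are implied by those of the same names in [7].

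**(H1)** For each $u\in U$, (2.1) has a unique solution $y(u)\in Y$, and bounded sets of controls give bounded sets in $Y$.

**(H2)** There are $c_2,c_3$ with $-\langle\mathcal N(\varphi),\varphi\rangle\le\frac\alpha2\|\varphi\|_V^2+c_2\|\varphi\|_H^2+c_3$ for all $\varphi\in V$.

**(H3)** $D(\mathcal A)$ is compactly embedded in $V$.

**(H4)** $\lambda_\ell(y(u))>0$ for each $u\in U$.

By (H4) and (2.2), POD bases of states lie in $V$. Now let $\psi_1,\dots,\psi_\ell\in V$ be any linearly independent vectors, with span $V_\psi$. The Galerkin state $y^\ell=\sum_i x_i\psi_i$ is determined by

$$
E(\psi)\dot x+A(\psi)x+\mathfrak N(x,\psi)=B(\psi)u,\qquad E(\psi)x(0)=x_0(\psi), \tag{2.3}
$$

where

$$
\begin{gathered}
E_{ij}=\langle\psi_j,\psi_i\rangle_H,\qquad A_{ij}=\langle\mathcal A\psi_j,\psi_i\rangle,\qquad \mathfrak N_i=\langle\mathcal N(y^\ell),\psi_i\rangle,\\
(Bu)_i=\langle\mathcal Bu,\psi_i\rangle_H,\qquad x_{0,i}=\langle y_0,\psi_i\rangle_H .
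\end{gathered}
$$

We shall use that $w\mapsto\mathcal N(w(\cdot))$ is $C^1$ from $C(V)$ to $C(V^*)$. This holds because $\mathcal N'$ is continuous and each $w$ has compact range.

**Proposition 2.1.** *Assume (H1)–(H3).*

*(a) If $u^n\rightharpoonup u$ in $U$, then $y(u^n)\to y(u)$ in $C(V)$.*

*(b) System (2.3) has a unique solution $x(\psi,u)\in H^1(\mathbb R^\ell)$. As a map into $C(\mathbb R^\ell)$ it is $C^1$ in $(\psi,u)$. Moreover $x(\psi^n,u^n)\to x(\psi,u)$ uniformly if $\psi_i^n\to\psi_i$ in $V$ and $u^n\rightharpoonup u$ in $U$.*

*Proof.* (a) A bounded subset of $Y$ is equicontinuous in $V$. Its values are therefore uniformly close in $V$ to its averages over intervals of a small fixed length, and these averages are bounded in $D(\mathcal A)$. By (H3) and the Arzelà–Ascoli theorem the set is relatively compact in $C(V)$. Thus each subsequence of $y(u^n)$ has a further subsequence converging weakly in $Y$ and strongly in $C(V)$. The limit solves (2.1), so it is $y(u)$.

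(b) A unique local solution exists since $\mathfrak N$ is $C^1$. Multiplying (2.3) by $x^T$ and using (H2) gives

$$
\tfrac12\tfrac{d}{dt}\|y^\ell\|_H^2\le c_2\|y^\ell\|_H^2+c_3+\|\mathcal Bu\|_H\|y^\ell\|_H ,
$$

so Gronwall's lemma excludes blow-up. With $\hat u(t)=\int_0^tu\,ds$, the system reads

$$
E(\psi)x(t)+\int_0^t\big(A(\psi)x+\mathfrak N(x,\psi)\big)\,ds=x_0(\psi)+B(\psi)\hat u(t).
$$

This is a $C^1$ equation in $C(\mathbb R^\ell)$. Its derivative in $x$ is an invertible matrix plus a Volterra operator, and is therefore invertible. By the implicit function theorem and uniqueness, $x$ is locally a $C^1$ function of $\psi$ and $\hat u\in C(\mathbb R^m)$. Both claims follow, because $u\mapsto\hat u$ is linear and compact. $\square$

We write $j(\psi,u)=J(y^\ell,u)$. Like $y^\ell$, this number depends on $\psi$ only through $V_\psi$. The OS-POD problem is

$$
\min j(\psi,u)\quad\text{s.t.}\quad u\in U\ \text{ and }\ \psi\text{ is a POD basis of }y(u). \tag{$\mathrm P^\ell_{\text{OS-POD}}$}
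$$

**Theorem 2.2.** *Under (H1)–(H4), problem $(\mathrm P^\ell_{\text{OS-POD}})$ has a global solution $(\psi,u)$, with $x(\psi,u)\in H^1(\mathbb R^\ell)$ and $y(u)\in Y$.*

We turn to the optimality system. Fix a solution $(\psi,u)$ and write $y$, $x$, $y^\ell$, $\mathcal R$, $\lambda_i$ for the associated quantities. Let $q\in H^1(\mathbb R^\ell)$ solve the linear system

$$
-E(\psi)\dot q+\big(A(\psi)+\mathfrak N_x(x,\psi)^T\big)q=\beta\big(z^\ell-E(\psi)x\big),\qquad q(T)=0, \tag{2.4}
$$

where $z^\ell_i=\langle z,\psi_i\rangle_H$, and put $p^\ell=\sum_iq_i\psi_i$. The primal and dual residuals are

$$
\begin{aligned}
\rho&=\dot y^\ell+\mathcal Ay^\ell+\mathcal N(y^\ell)-\mathcal Bu,\\
\rho^*&=-\dot p^\ell+\mathcal Ap^\ell+\mathcal N'(y^\ell)^*p^\ell+\beta(y^\ell-z).
\end{aligned}
$$

Equations (2.3) and (2.4) say that $\rho(t)$, $\rho^*(t)$ and $y^\ell(0)-y_0$, viewed in $V^*$, vanish on $V_\psi$. Hence the functionals

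$$
\mathcal G_i=\int_0^T(q_i\rho+x_i\rho^*)\,dt+q_i(0)\big(y^\ell(0)-y_0\big)\in V^* \tag{2.5}
$$

satisfy

$$
\mathcal G_i=0\quad\text{on }V_\psi. \tag{2.6}
$$

Suppose that $\lambda_\ell>\lambda_{\ell+1}$, and let $\Pi$ be the $X$-orthogonal projection onto $V_\psi$. For $i\le\ell$ let $S_i\in\mathcal L(X)$ be equal to $0$ on $V_\psi$ and to $(\lambda_i-\mathcal R)^{-1}$ on $V_\psi^\perp$. It is selfadjoint, and it is also bounded on $V$, since $\lambda_iS_i=I-\Pi+\mathcal RS_i$. We may thus define

$$
\nu_i=\mathcal G_i\circ S_i\in V^*,\qquad
f(t)=\sum_{i=1}^\ell\Big(\langle\nu_i,y(t)\rangle\,\mathcal I^{-1}\psi_i+\langle y(t),\psi_i\rangle_X\,\nu_i\Big). \tag{2.7}
$$

As in [7], the state equation is now treated as a constraint $e=0$, where

$$
e:W\times U\to L^2(V^*)\times H,\qquad e(\tilde y,\tilde u)=\big(\dot{\tilde y}+\mathcal A\tilde y+\mathcal N(\tilde y)-\mathcal B\tilde u,\ \tilde y(0)-y_0\big).
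$$

We call it *regular* at $(y,u)$ if

- near $(y,u)$ the map $e$ is defined and $C^1$, and its zeros are pairs $(y(\tilde u),\tilde u)$;
- the derivative $e'(y,u)(v,h)=(\dot v+\mathcal Av+\mathcal N'(y)v-\mathcal Bh,\ v(0))$ is surjective.

The second item is the solvability hypothesis of [7, Thm. 2.3]. The first is not listed in that theorem, but it is the framework of its proof, which poses the problem in $W$ and applies a multiplier theorem to the linearization of $e$.

**Theorem 2.3.** *Assume (H1)–(H4) and let $(\psi,u)$ solve $(\mathrm P^\ell_{\text{OS-POD}})$. Suppose that $\lambda_\ell>\lambda_{\ell+1}$ and that the state equation is regular at $(y,u)$. Then, with $q$ from (2.4) and $f$ from (2.7), there is $p\in W$ such that*

$$
-\dot p+\mathcal Ap+\mathcal N'(y)^*p=-f,\qquad p(T)=0, \tag{2.8}
$$

$$
\mathbf Ru=B(\psi)^Tq+\mathcal B^*p. \tag{2.9}
$$

This contains [7, Thm. 2.3]. Distinct eigenvalues give the gap, and Step 1 of the proof shows that $\mathcal G_i$ is the derivative so denoted in [7]. There $\mathcal G_i$ is taken to lie in $X^*$. This is automatic for $X=V$, and for $X=H$ it is needed to give meaning to [7, (2.18)]. In that case $\mu_i=\mathcal I\nu_i=S_i\mathcal I\mathcal G_i$ lies in $X$, and (2.6) yields

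$$
\eta_i:=-\tfrac12\langle\mathcal G_i,\psi_i\rangle=0,\qquad(\mathcal R-\lambda_i)\mu_i=-\mathcal I\mathcal G_i,\qquad\mu_i\perp V_\psi,
$$

$$
f=\sum_{i=1}^\ell\big(\langle y,\mu_i\rangle_X\,\mathcal I^{-1}\psi_i+\langle y,\psi_i\rangle_X\,\mathcal I^{-1}\mu_i\big).
$$

Together with (2.4), (2.8) and (2.9) this is the system [7, (2.16)–(2.19)], except that (2.17) is printed there with $+f$. Section 3 shows that the sign has to be changed.

The next statement is not needed for the two theorems. It shows that the first item in the definition of regularity can be dropped when the linearized equation is well posed. By Lions' theorem [8, Chap. III], this is the case whenever $\mathcal A+\mathcal N'(y(t))$ satisfies a Gårding inequality uniformly in $t$.

**Proposition 2.4.** *In Theorem 2.3, regularity may be replaced by bijectivity of the map $L:W\to L^2(V^*)\times H$, $Lv=(\dot v+\mathcal Av+\mathcal N'(y)v,\ v(0))$.*

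## 3. A TEST EXAMPLE

Take $V=H=\mathbb R^2$ with standard basis $e_1,e_2$, and let

$$
\mathcal A=-\mathcal N=I,\quad T=\ell=m=\mathbf R=1,\quad \mathcal Bu=u\,(e_1+e_2),\quad y_0=e_1,\quad z=e_2 .
$$

Then $y(u)=e_1+\hat u\,(e_1+e_2)$. Since $\langle y(u),e_1-e_2\rangle=1$, we have $\lambda_1\ge\frac12$ for every control. The Galerkin state is $y^\ell=\langle y(u),\psi_1\rangle\psi_1$.

Put $\theta=\int_0^1\hat u\,dt$. For small $u$, up to errors $O(\|u\|^2)$,

$$
\psi_1=\pm(e_1+\theta e_2),\qquad y^\ell=(1+\hat u)e_1+\theta e_2,\qquad F:=\tfrac12\int_0^1|y^\ell-z|^2dt=1 .
$$

As $F\ge0$, there is $C$ with $F\ge1-C\|u\|^2$ for all admissible pairs. Hence $u=0$, $\psi_1=e_1$ is a global solution if $2C\beta\le1$. At this solution $\lambda_1=1$, $\lambda_2=0$, the state equation is regular, and

$$
q=\beta(t-1),\qquad\mathcal G_1=\mu_1=f=-\beta e_2,\qquad p=\beta(1-t)e_2 .
$$

So $B(\psi)^Tq+\mathcal B^*p=0=u$, in agreement with (2.9). With $+f$ in (2.8) this sum would be $2\beta(t-1)$.

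## APPENDIX

*Proof of Theorem 2.2.* By (H1), (H4) and Proposition 2.1, admissible pairs exist. Let $(\psi^n,u^n)$ be a minimizing sequence and put $y^n=y(u^n)$. The controls are bounded, so we may assume $u^n\rightharpoonup u$. Proposition 2.1(a) gives $y^n\to y=y(u)$ in $C(V)$. Hence $\mathcal R(y^n)\to\mathcal R(y)$ in norm and $\lambda_i(y^n)\to\lambda_i(y)>0$ for $i\le\ell$. By (2.2) and the Cauchy–Schwarz inequality,

$$
\|\psi_i^n\|_{D(\mathcal A)}\le\lambda_i(y^n)^{-1}\,\|y^n\|_{L^2(X)}\,\|y^n\|_{L^2(D(\mathcal A))},
$$

which is bounded by (H1). By (H3), $\psi_i^n\to\psi_i$ in $V$ along a subsequence. The relations (2.2) pass to the limit, so $\psi$ is a POD basis of $y$. The Galerkin states converge in $C(V)$ by Proposition 2.1(b), and the control cost is weakly lower semicontinuous. Thus $j(\psi,u)\le\liminf j(\psi^n,u^n)$. $\square$

*Proof of Theorem 2.3.*

**Step 1: the derivative of $j$.** On $C(V)\times H^1(V)\times U$ consider the $C^1$ functional

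$$
\Lambda(w,r,\tilde u)=J(w,\tilde u)+\int_0^T\Big(\langle\mathcal Aw+\mathcal N(w)-\mathcal B\tilde u,r\rangle-\langle w,\dot r\rangle_H\Big)dt-\langle y_0,r(0)\rangle_H .
$$

If $w\in H^1(V)$ and $r(T)=0$, integration by parts gives

$$
\Lambda-J=\int_0^T\langle\dot w+\mathcal Aw+\mathcal N(w)-\mathcal B\tilde u,r\rangle\,dt+\langle w(0)-y_0,r(0)\rangle_H .
$$

This vanishes if $w$ is the Galerkin state for $\tilde u$ and a basis $\phi$, and $r$ takes values in $V_\phi$. Keeping the functions $q_i$ fixed, we therefore have

$$
j(\phi,\tilde u)=\Lambda\Big(\sum_ix_i(\phi,\tilde u)\phi_i,\ \sum_iq_i\phi_i,\ \tilde u\Big). \tag{A.1}
$$

The derivative of $\Lambda$ at $(y^\ell,p^\ell,u)$ in a direction $(\delta w,\delta r,h)$ with $\delta r(T)=0$ is

$$
\int_0^T\big(\langle\rho^*,\delta w\rangle+\langle\rho,\delta r\rangle\big)dt+\langle y^\ell(0)-y_0,\delta r(0)\rangle_H+\langle\mathbf Ru-B(\psi)^Tq,h\rangle_U .
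$$

Differentiating (A.1) amounts to inserting $\delta w=\sum_i(\delta x_i\,\psi_i+x_i\,\delta\psi_i)$ and $\delta r=\sum_iq_i\,\delta\psi_i$. The terms with $\delta x_i$ drop out because $\rho^*$ vanishes on $V_\psi$. By (2.5), what remains is

$$
j'(\psi,u)(\delta\psi,h)=\sum_i\langle\mathcal G_i,\delta\psi_i\rangle+\langle\mathbf Ru-B(\psi)^Tq,h\rangle_U . \tag{A.2}
$$

**Step 2: the derivative of the POD subspace.** Choose a circle $\Gamma\subset\mathbb C$ with $\lambda_1,\dots,\lambda_\ell$ inside and $[0,\lambda_{\ell+1}]$ outside. For $\tilde y$ near $y$ in $L^2(V)$, it separates the eigenvalues of $\mathcal R(\tilde y)$ in the same way. By the spectral theorem, the orthogonal projection onto the POD subspace of $\tilde y$ is then

$$
\Pi(\tilde y)=\frac1{2\pi\mathrm i}\oint_\Gamma\big(\zeta-\mathcal R(\tilde y)\big)^{-1}d\zeta ,
$$

and this formula shows that it is smooth in $\tilde y$. The vectors

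$$
\phi_i(\tilde y)=\lambda_i^{-1}\mathcal R(\tilde y)\Pi(\tilde y)\psi_i
$$

are smooth functions of $\tilde y$ with values in $V$, and $\phi_i(y)=\psi_i$. They lie in the POD subspace of $\tilde y$, so they form a basis of it for $\tilde y$ near $y$. This subspace is invariant under $\mathcal R(\tilde y)$. Hence, with the constants $\lambda_i=\lambda_i(y)$,

$$
\big(I-\Pi(\tilde y)\big)\big(\mathcal R(\tilde y)-\lambda_i\big)\phi_i(\tilde y)=0 .
$$

Differentiate at $y$ in a direction $v$, writing $\delta\psi_i=\phi_i'(y)v$ and $\delta\mathcal R=\mathcal R'(y)v$. The derivative of $\Pi$ acts on $(\mathcal R-\lambda_i)\psi_i=0$ and disappears, leaving

$$
(I-\Pi)\big[(\mathcal R-\lambda_i)\delta\psi_i+\delta\mathcal R\,\psi_i\big]=0 .
$$

Applying $S_i$ gives $(I-\Pi)\delta\psi_i=S_i\,\delta\mathcal R\,\psi_i$. By (2.6) this is the only part of $\delta\psi_i$ that $\mathcal G_i$ sees. Since

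$$
\delta\mathcal R\,\psi_i=\int_0^T\big(\langle v,\psi_i\rangle_X\,y+\langle y,\psi_i\rangle_X\,v\big)dt,
$$

we obtain from (2.7)

$$
\sum_i\langle\mathcal G_i,\delta\psi_i\rangle=\sum_i\langle\nu_i,\delta\mathcal R\,\psi_i\rangle=\int_0^T\langle f,v\rangle\,dt . \tag{A.3}
$$

**Step 3: the state equation.** The function $\Phi(\tilde y,\tilde u)=j(\phi(\tilde y),\tilde u)$ is $C^1$ near $(y,u)$ in $L^2(V)\times U$. Since $j$ depends on a basis only through its span, $\Phi(y(\tilde u),\tilde u)$ is the cost of an admissible pair. Thus $(y,u)$ is a local minimizer of $\Phi$ subject to $e=0$.

We use the classical multiplier rule [9, Sect. 9.3]. Let $\Phi$ be a $C^1$ functional and $e$ a $C^1$ map between Banach spaces. At a local minimizer of $\Phi$ on $\{e=0\}$ where $e'$ is surjective, there is a continuous linear functional $\xi$ with $\Phi'+\xi\circ e'=0$.

By (A.2) and (A.3), this provides $(p,p_0)\in L^2(V)\times H$ such that, for all $(v,h)\in W\times U$,

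$$
\begin{aligned}
&\int_0^T\langle f,v\rangle\,dt+\langle\mathbf Ru-B(\psi)^Tq,h\rangle_U\\
&\qquad+\int_0^T\langle\dot v+\mathcal Av+\mathcal N'(y)v-\mathcal Bh,p\rangle\,dt+\langle v(0),p_0\rangle_H=0 .
\end{aligned}\tag{A.4}
$$

The choice $v=0$ gives (2.9). Taking $h=0$ and $v$ with compact support in $(0,T)$ gives the differential equation in (2.8), and hence $p\in W$. Integration by parts for arbitrary $v$ with $v(0)=0$ then gives $p(T)=0$. $\square$

*Proof of Proposition 2.4.* Regularity was used only to obtain (A.4). Since $L$ is an isomorphism, so is $L^*$, and we can choose $(p,p_0)$ such that (A.4) holds for $h=0$ and all $v$. By linearity it remains to verify (A.4) for the pairs $(v,h)$ with $Lv=(\mathcal Bh,0)$. For these it reads $\Phi'(y,u)(v,h)=0$.

Let $d_s=y(u+sh)-y$. By Proposition 2.1(a), $d_s\to0$ in $C(V)$ as $s\to0$. Therefore

$$
L(d_s-sv)=\big(\mathcal N(y)+\mathcal N'(y)d_s-\mathcal N(y+d_s),\ 0\big)
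$$

has norm $o(\|d_s\|_{L^2(V)})$. Applying $L^{-1}$ gives first $\|d_s\|_W=O(|s|)$, and then $d_s=sv+o(s)$ in $W$. The function $s\mapsto\Phi(y+d_s,u+sh)$ has a minimum at $s=0$, so $\Phi'(y,u)(v,h)=0$. $\square$
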